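# Nonparametric stochastic frontiers on an unknown output scale: Identification from ranks under normal noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic frontier methods separate inefficiency from noise through the shape of the error distribution, and this shape changes with the scale on which output is measured. We study a model in which an *unknown* increasing transformation of output, common to all firms, equals a frontier minus inefficiency plus conditionally independent normal noise. The frontier, the noise variance and the whole distribution of inefficiency, whose support starts at zero, vary freely with the inputs. We prove that one cross-section identifies every nonconstant frontier, and we determine exactly when identification fails. The reason is a rigidity property of normal convolutions, which we derive from the factorization of entire functions. Under smoothness and boundedness conditions, a power law for inefficiency near zero, and a gap between the frontier values at two given input levels, a rank-based estimator converges at a (very small) power of $\log n$. The rate is necessarily logarithmic even if the scale is known. With nonvanishing half normal inefficiency, the estimator attains $n^{-2/(4+d)}$, the rate of local maximum likelihood on a known scale.

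*JEL classification:* C13; C14; D24

*Keywords:* Stochastic frontier; Nonparametric identification; Transformation model; Deconvolution; Entire functions

## 1. Introduction

A finding that a firm could produce more with the same inputs ought to be a statement about the firm. It should not depend on whether the analyst recorded output in levels, in logarithms or on some other increasing scale. Stochastic frontier (SF) analysis has no such guarantee. Since Aigner et al. (1977) and Meeusen and van den Broeck (1977), it has recognized inefficiency by the asymmetry of a composed error (see Waldman, 1982, and the critique in Skinner, 1994). But at a given input level, an increasing transformation can make a continuous output distribution exactly normal, or skew it in either direction.

The nonparametric literature has removed many assumptions of the original model. Fan et al. (1996) left the frontier unspecified. Kumbhakar, Park, Simar and Tsionas (2007), hereafter KPST, also localized the two variance parameters, and estimated

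$$Y=r(X)-u+v,\qquad u|X=x\sim|\mathcal N(0,\sigma_u^2(x))|,\qquad v|X=x\sim\mathcal N(0,\sigma_v^2(x)),$$

by local maximum likelihood. Simar et al. (2017) and Parmeter et al. (2024) developed least squares versions and inference. Localization makes the question of scale acute. In a parametric model, a wrong transformation shows up as curvature or heteroscedasticity. Once $r$, $\sigma_u$ and $\sigma_v$ are free functions, both symptoms are absorbed, and the remaining distortion can be read as inefficiency.

A second line of work relaxes the distributional assumptions. Hall and Simar (2002) describe the resulting identification problem. Goldenshluger and Tsybakov (2004) obtain logarithmic rates for an endpoint observed with known normal noise. Schwarz and Van Bellegem (2010) and Kneip et al. (2015) allow an unknown noise variance, and Florens et al. (2020) allow symmetric noise of unknown form. Ben-Moshe and Genesove (2026) let the distribution of inefficiency depend freely on the inputs. In all these papers the scale on which noise is added is known.

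Unknown scales are the subject of the literature on transformation models. There, identification comes from an unobservable whose distribution stays fixed when a regressor moves. This holds for the heterogeneity term in Elbers and Ridder (1982), the error in Horowitz (1996) and Chiappori et al. (2015), and the standardized error in Kloodt (2020). These results do not cover even the KPST model, in which the shape of the error varies with $\sigma_u(x)/\sigma_v(x)$.

We show that the scale and the distribution of inefficiency can both be left unspecified. It is enough that noise is additive, normal and conditionally independent of inefficiency on *some* scale common to all firms. Two input levels with different frontier values then determine this scale up to an affine map, and hence the entire frontier. Inefficiency may have unrelated distributions at the two levels. No exclusion restriction, repeated measurement or moment condition is used.

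The underlying result concerns any two normal convolutions, with arbitrary mixing distributions and unknown variances. Apart from an explicit exceptional class, no nonlinear increasing map sends both to normal convolutions. To our knowledge this is new. It is also relevant to other settings in which conclusions depend on an arbitrary cardinalization (cf. Bond and Lang, 2019). The proof uses common right factors of entire functions, an idea developed by Eremenko and Rubel (1996), and a growth inequality of Pólya (1926). Rates need a separate, quantitative argument. For this we borrow the auxiliary polynomial method of transcendence theory, applied to entire functions by Coman and Poletsky (2007).

Section 2 states the model and the identification theorems. Section 3 constructs an estimator and gives its rates. Section 4 contains analytical examples and Section 5 concludes. Assumptions and proofs are collected in Section 6.

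## 2. Main results

### 2.1. The model

Let the inputs $X$ take values in $\mathcal X\subset\mathbb R^d$ and the output $Y$ in an open interval $\mathcal Y$. We assume that

$$\Lambda(Y)=r(X)-u+v,\tag{2.1}$$

where $\Lambda$ is an unknown increasing homeomorphism of $\mathcal Y$ onto $\mathbb R$. Given $X=x$,

$$u\text{ and }v\text{ are independent},\qquad v\sim\mathcal N(0,\sigma^2(x)),\ \ \sigma(x)>0,\qquad \min\operatorname{supp}(u)=0.\tag{2.2}$$

A *structure* consists of $\Lambda$, $r$, $\sigma$ and the conditional laws of $u$. In the units of the data, the frontier is

$$\tau(x)=\Lambda^{-1}(r(x)),$$

the median output of a fully efficient firm. Cost frontiers are obtained by a change of sign. The KPST model is the case in which $\Lambda$ is known and $u$ is half normal.

Two structures are *observationally equivalent* if they give the same law of $Y$ given $X=x$ for every $x\in\mathcal X$. (If these laws are known only almost everywhere, apply the results to a set of full measure.) They are *affinely related* if one is obtained from the other by replacing $(\Lambda,r,\sigma,u)$ with $(a\Lambda+b,\,ar+b,\,a\sigma,\,au)$, where $a>0$. Affinely related structures have the same frontier $\tau$. They also have the same law of the noise-free output $\Lambda^{-1}(r(X)-u)$ given $(X,Y)$, from which efficiency scores in output units are computed.

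### 2.2. Identification of the frontier

We say that the conditional laws form a *weakest-link family* if

$$\mathrm P(Y>y\,|\,X=x)=S_*(y)^{k(x)},\qquad x\in\mathcal X,\ y\in\mathcal Y,\tag{2.3}$$

for positive integers $k(x)$ and a continuous, strictly decreasing survival function $S_*$. Output is then distributed as the smallest of $k(x)$ independent draws from one fixed law. This is a property of the observed distributions.

**Theorem 2.1.** *Consider a structure satisfying (2.1) and (2.2).*

(i) *If its conditional laws are not a weakest-link family, every observationally equivalent structure is affinely related to it.*

(ii) *If they satisfy (2.3), then $\tau$ is constant and is not identified. Every $y_0$ with $S_*(y_0)\le 1/2$ is the constant frontier of an observationally equivalent structure.*

*In particular, if $\tau(x_1)\ne\tau(x_2)$ for some $x_1,x_2\in\mathcal X$, then $\tau$ is identified on all of $\mathcal X$, and the whole structure is identified up to an affine change of scale.*

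### 2.3. Identification of the scale

The scale can be recovered without one-sidedness. A *normal convolution* is the distribution function of $W+\sigma N$, where $\sigma>0$, $N$ is standard normal and $W$ is any random variable independent of $N$. Recall that an entire function $H$ has order zero if $|H(z)|=O(\exp|z|^\epsilon)$ for every $\epsilon>0$.

**Theorem 2.2.** *Let $G_1$ and $G_2$ be normal convolutions.*

(i) *Suppose that $G_1\circ T^{-1}$ and $G_2\circ T^{-1}$ are normal convolutions for some nonaffine increasing homeomorphism $T$ of $\mathbb R$. Then*

$$G_j=H_j\circ p,\qquad j=1,2,\tag{2.4}$$

*where $p$ is entire and maps $\mathbb R$ increasingly onto $(0,1)$, and $H_j$ is entire of order zero with $H_j'>0$ on $(0,1)$.*

(ii) *If in addition $1-G_1(z)\le e^{-cz^2}$ for some $c>0$ and all large $z$, then $H_1$ and $H_2$ are polynomials.*

(iii) *Conversely, if such a representation (2.4) holds with polynomials $H_1,H_2$, then a map $T$ as in (i) exists.*

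Thus, given one sub-Gaussian upper tail, two groups determine the scale unless the plot of one distribution function against the other is a polynomial curve. The proof shows that the exceptional pairs are mixtures of order statistics from a common parent. Since $W$ is arbitrary, this conclusion about $\Lambda$ only requires the noise to contain an independent normal component, however small.

## 3. Estimation

### 3.1. Construction of the estimator

Let $x_0$ be the point of interest, and let $x_1,x_2$ be two input levels at which the frontier differs. First compute the local linear regression $\widehat P_j(y)$ of the indicators $I(Y_i>y)$ on $X_i$ at $x_j$, for $j=0,1,2$, with kernel $K$ and bandwidth $h$.

Next fix a class $\mathcal C$ of survival functions of variables $r-u+v$ satisfying (2.2). Choose an increasing homeomorphism $\widehat\Lambda:\mathcal Y\to\mathbb R$ and $\widehat S_0,\widehat S_1,\widehat S_2\in\mathcal C$ that minimize

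$$\max_{j=0,1,2}\ \sup_y\big|\widehat P_j(y)-\widehat S_j(\widehat\Lambda(y))\big|\tag{3.1}$$

to within $1/n$. The criterion involves $\widehat\Lambda$ only through its values at the ordered outputs, and the outputs only through their ranks. If $\widehat r_0$ and $\widehat\sigma_0$ are the parameters of $\widehat S_0$, the estimator is

$$\widehat\tau(x_0)=\widehat\Lambda^{-1}(\widehat r_0).$$

### 3.2. Rates of convergence

We measure errors on the true scale, so that $\Lambda$ need not be smooth. The same rates hold for $\widehat\tau(x_0)-\tau(x_0)$ whenever $\Lambda^{-1}$ is locally Lipschitz. Section 6.1 defines a nonparametric class $\mathcal P(B)$ and a normal–half normal class $\mathcal H(B)$. For large enough $B$, the former accommodates any given half normal, truncated normal, exponential or gamma inefficiency. The $\mathrm O_{\mathrm p}$ statements below are uniform over all structures satisfying the conditions with a given $B$ and a given law of $X$.

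**Theorem 3.1.** (i) *Assume (A1)–(A5) and take $\mathcal C=\mathcal P(B)$. There is an absolute constant $\kappa>0$ such that*

$$\sup_{|w|\le B}\Big|\Lambda(\widehat\Lambda^{-1}(w))-r(x_0)-\frac{\sigma(x_0)}{\widehat\sigma_0}(w-\widehat r_0)\Big|=\mathrm O_{\mathrm p}\big((\log n)^{-\kappa}\big).$$

*In particular, $\Lambda(\widehat\tau(x_0))-\Lambda(\tau(x_0))=\mathrm O_{\mathrm p}((\log n)^{-\kappa})$.*

(ii) *If $B$ is large enough, then every sequence of estimators $\widetilde\tau_n$ satisfies*

$$\liminf_{n\to\infty}\ \sup\ \mathrm P\big(|\widetilde\tau_n-\tau(x_0)|\ge\tfrac14(\log n)^{-5}\big)\ge\tfrac12,$$

*where the supremum is over the structures in (i) with $\Lambda(y)=y$ and $\sigma\equiv1$.*

So the best rate lies between two powers of $\log n$, whether or not the scale is known. The exponents do not match: the proof gives $\kappa=1/2000$, which we have not tried to improve. With the anchorage model of KPST the situation is much better.

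**Theorem 3.2.** *Assume (A1)–(A4) and (A5′), and take $\mathcal C=\mathcal H(B)$. Then*

$$\Lambda(\widehat\tau(x_0))-\Lambda(\tau(x_0))=\mathrm O_{\mathrm p}\big(n^{-2/(4+d)}\big).$$

This is the rate that Theorem 2.2 of KPST gives, with the optimal bandwidth, when $\Lambda$ is known.

## 4. Illustrations

### 4.1. Example 1: one input level

If $\mathcal X$ is a single point, (2.3) holds with $k=1$. One transformation makes output normal and every firm efficient. Another makes it normal–half normal with any prescribed ratio of inefficiency to noise. Hence two input levels are the minimum.

### 4.2. Example 2: the exceptional case

Let $Y$ be standard normal at $x_1$ and the minimum of two independent standard normals at $x_2$. Since

$$\min(N_1,N_2)=\tfrac12(N_1+N_2)-\tfrac12|N_1-N_2|,$$

the second law is normal–half normal with $\sigma_u=\sigma_v$. The frontier is zero at both points and is not identified. If the second law is shifted by any nonzero amount, the whole structure becomes identified up to an affine change of scale.

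### 4.3. Example 3: spurious inefficiency

Let $u\equiv0$ and $\Lambda(y)=y-1/y$ on $(0,\infty)$, and let $r$ be positive and nonconstant. Then $\log Y=\operatorname{arsinh}((r(X)+v)/2)$. By concavity, its conditional third central moment is negative when $\sigma(x)$ is small, so an analysis of skewness in logarithms reports inefficiency. Theorem 2.1 shows that the population distribution exposes the mistake. No choice of frontier, noise variances and inefficiency laws fits it on the logarithmic scale, and every structure that does fit has $u\equiv0$.

## 5. Conclusions

Skewness at one input level carries no scale-free information about inefficiency, but the relative ranks of firms at two input levels do. If noise is normal and conditionally independent of inefficiency on some common scale, these ranks identify that scale whenever the two frontier values differ. The frontier and the unrestricted laws of inefficiency then follow. Under our regularity conditions, not knowing the scale leaves the rate unchanged in the localized half normal model. With nonparametric inefficiency, it costs at most a change in the exponent of $\log n$.

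The sharp exponent remains open, as do the limit distribution in Theorem 3.2 and the finite-sample behavior of the estimator.

## 6. Regularity conditions and proofs

### 6.1. Regularity conditions

Fix $B\ge2$. Consider survival functions of variables $r-u+v$ satisfying (2.2), with $|r|\le B$ and $1/B\le\sigma\le B$. The class $\mathcal P(B)$ consists of those for which $\mathrm Eu\le B$ and, for some $\alpha\in[0,B]$ and $\gamma\in[1/B,B]$,

$$|\mathrm P(u\le t)-\gamma t^\alpha|\le Bt^{\alpha+1/B},\qquad 0<t<1.$$

The class $\mathcal H(B)$ consists of those for which $u\sim|\mathcal N(0,\sigma_u^2)|$ with $1/B\le\sigma_u\le B$.

Write $S_x(z)=\mathrm P(\Lambda(Y)>z\,|\,X=x)$. The following conditions are used only for Theorems 3.1 and 3.2.

(A1) The $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. from (2.1)–(2.2), and $X$ has a density that is continuous and positive at $x_0,x_1,x_2$.

(A2) Within distance $1/B$ of these points, $x\mapsto\mathrm P(Y>y|X=x)$ has continuous second partial derivatives bounded by $B$, for every $y$.

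(A3) $K$ is a bounded, symmetric, compactly supported density, and $h\asymp n^{-1/(4+d)}$.

(A4) $|r(x_1)-r(x_2)|\ge1/B$.

(A5) $S_{x_j}\in\mathcal P(B)$ for $j=0,1,2$.

(A5′) $S_{x_j}\in\mathcal H(B)$ for $j=0,1,2$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $D(a,\rho)$ for an open disc, $D_\rho=D(0,\rho)$, and $M(f,R)=\max_{|z|=R}|f(z)|$. Besides textbook complex analysis, we use four classical facts. Their constants are absolute.

(F1) If $H$ and $p$ are entire and $p(0)=0$, then $M(H\circ p,R)\ge M(H,cM(p,R/2))$ (Pólya, 1926).

(F2) A nonconstant entire function has order at least $1$ if it is bounded on a line, and at least $1/2$ if it is bounded on a half-line. If $f\not\equiv0$ is entire and $\log M(f,R)=O(R^2)$, its indicator $h_f(\theta)=\limsup_{R\to\infty}R^{-2}\log|f(Re^{i\theta})|$ satisfies $h_f(0)+h_f(\pi/2)\ge0$ (Levin, 1996, Lectures 6 and 8).

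(F3) (Cartan's estimate.) Let $f$ be holomorphic with $|f|\le M$ on $D(a,20\rho)$, and let $|f|\ge Me^{-m}$ at some point of $D(a,\rho)$, where $m\ge1$. For $0<\eta\le1/2$, we have $|f|\ge M\eta^{Cm}$ on $D(a,2\rho)$ outside at most $Cm$ discs whose radii sum to at most $\eta\rho$ (Levin, 1996, Lecture 11).

(F4) (Tsuji's estimate.) Let a domain $\mathcal D\subset D_{R}$ contain no circle centered at $0$, and let $t\theta(t)$ be the length of $\mathcal D\cap\{|z|=t\}$. At a point $z\in\mathcal D\cap D_{R/4}$, the harmonic measure of $\partial\mathcal D\cap\partial D_{R}$ is at most $C\exp\big(-\pi\int_{2|z|}^{R/2}\mathrm dt/(t\theta(t))\big)$ (Tsuji, 1959, Chapter III).

### 6.2. Proof of Theorem 2.2

The density of a normal convolution $G$ extends to an entire function bounded by $\sigma^{-1}\exp((\operatorname{Im}z)^2/2\sigma^2)$. Hence $G$ is entire, $G'>0$ on $\mathbb R$, and

$$|G(z)|\le1+\sigma^{-1}|\operatorname{Im}z|\exp\big((\operatorname{Im}z)^2/2\sigma^2\big).\tag{6.1}$$

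**Proof of (i).** Put $G=(G_1,G_2)$ and $\widetilde G=G\circ T^{-1}$. Both extend to holomorphic maps $\mathbb C\to\mathbb C^2$, and $T=\widetilde G_1^{-1}\circ G_1$ is real analytic with $T'>0$. We first construct a common factorization.

Every nonconstant holomorphic germ from $\mathbb C$ to $\mathbb C^2$ is a scalar germ followed by an injective germ into $\mathbb C^2$. The latter is unique up to a change of parameter, and its class is called a place. With the parameters as charts, the places form a Hausdorff complex manifold of dimension one, which has a holomorphic projection $\iota$ to $\mathbb C^2$. This is Weierstrass's construction of analytic configurations (Weyl, 1964, Chapter I).

The maps $G$ and $\widetilde G$ lift to holomorphic maps $p_0$ and $q_0$ from $\mathbb C$ into this manifold. Since $T$ is a local change of parameter at real points, $p_0=q_0\circ T$ on $\mathbb R$. So both lifts take values in one component $\mathcal R$. This Riemann surface is not compact, because $\iota$ is nonconstant. Its universal cover is not the disc, because $p_0$ is nonconstant. By uniformization, the cover is $\mathbb C$. Place its origin over $p_0(0)$.

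Complex conjugation induces an antiholomorphic involution of $\mathcal R$ that sends $p_0(z)$ to $p_0(\bar z)$. Its lift fixing the origin is an antiholomorphic involution of $\mathbb C$, since the square of the lift is a deck transformation with a fixed point. After a rotation, this lift is $t\mapsto\bar t$.

Now lift $p_0,q_0$ to entire functions $p,q$ with $p(0)=q(T(0))=0$, and let $(H_1,H_2)$ be the covering map followed by $\iota$. By uniqueness of lifts, $p$ is real on $\mathbb R$ and

$$G_j=H_j\circ p,\qquad\widetilde G_j=H_j\circ q,\qquad p=q\circ T\ \text{ on }\mathbb R.$$

As $G_j'>0$, we may assume $p'>0$ on $\mathbb R$. Then $p$ and $q$ map $\mathbb R$ increasingly onto the same open interval $J$, on which $0<H_j<1$ and $H_j'>0$.

By (F1) and (6.1), $H_j$ has order at most $2/k$ if $p$ is a polynomial of degree $k$, and order zero if $p$ is transcendental. The same holds with $q$ in place of $p$.

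Suppose that $p$ is a polynomial. Being increasing, it has odd degree, and $J=\mathbb R$. By (F2), $H_j$ has order at least $1$. Hence $p$ and $q$ are both polynomials of odd degree at most $2$, and $T$ is affine, a contradiction.

So $p$ is transcendental and $H_j$ has order zero. By (F2), $J$ contains no half-line. An affine change of the intermediate variable makes $J=(0,1)$. □

**Proof of (ii).** The function $1-H_1$ vanishes at $1$ to finite order. Hence $1-p(z)\le e^{-c'z^2}$ for some $c'>0$ and large real $z$. By (F1) and (6.1), $\log M(p,R)=O(R^2)$. Applying (F2) to $1-p$ gives

$$\limsup_{R\to\infty}R^{-2}\log M(p,R)>0.$$

If $H_j$ were transcendental, then $\log M(H_j,t)/\log t\to\infty$. By (F1), $R^{-2}\log M(G_j,R)$ would be unbounded, contrary to (6.1). □

**Proof of (iii).** A polynomial that is positive on $(0,1)$ is, for some $m$, a nonnegative combination of $t^{i-1}(1-t)^{m-i}$, $i=1,\dots,m$ (Pólya and Szegő, 1976, Part VI, Problem 49). Apply this to $H_j'$. For any normal convolution $q$, it follows that $H_j\circ q$ is a mixture of the laws of the order statistics of $m$ independent draws $W_l+\sigma N_l$ from $q$.

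Let $\bar N$ be the mean of the $N_l$. Each order statistic equals $\sigma\bar N$ plus the same order statistic of the variables $W_l+\sigma(N_l-\bar N)$, which are independent of $\bar N$. So $H_j\circ q$ is a normal convolution. Choose $q$ outside the location-scale family of $p$, and take $T=q^{-1}\circ p$. □

### 6.3. Proof of Theorem 2.1

Fix $x$, and write $r,\sigma$ for $r(x),\sigma(x)$. For every $t>0$,

$$\mathrm P(u\le t\,|\,X=x)\,\Phi\Big(\frac{r-t-z}{\sigma}\Big)\le S_x(z)\le\Phi\Big(\frac{r-z}{\sigma}\Big).$$

Since $0$ is in the support of $u$, this gives

$$-\log S_x(z)=\frac{z^2}{2\sigma^2}-\frac{rz}{\sigma^2}+o(z),\qquad z\to+\infty.\tag{6.2}$$

Thus $S_x$ determines $\sigma$ and $r$, and then the law of $u$ by deconvolution. This is the known-scale case (cf. Schwarz and Van Bellegem, 2010).

**Proof of (i).** Let an equivalent structure have transformation $\widetilde\Lambda$, and put $T=\widetilde\Lambda\circ\Lambda^{-1}$. If $T$ is affine, the structures are affinely related by the preceding paragraph. We suppose it is not, and derive (2.3).

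Fix $x_1\in\mathcal X$ and take any $x_2\in\mathcal X$. By Theorem 2.2(ii), $S_{x_j}=Q_j\circ f$, where $f=1-p$ is entire and $Q_j$ is a polynomial with $Q_j(0)=0$ and $Q_j(1)=1$. Let $Q_j$ have degree $n_j$ and vanish at $0$ to order $k_j$. By (6.1), $\log M(f,R)=O(R^2)$, and by (6.2) and (6.1),

$$h_f(0)=-\frac1{2\sigma^2(x_j)k_j},\qquad h_f(\pi/2)\le\frac1{2\sigma^2(x_j)n_j}.$$

Now (F2) gives $n_j\le k_j$. Hence $Q_j$ is a monomial, and $S_{x_j}=f^{k_j}$ for $j=1,2$.

The function $S_{x_1}$ has a complex zero. Otherwise, by Hadamard's theorem, it would be the exponential of a nonconstant real polynomial, which cannot tend to $1$ at $-\infty$. Fix one zero and let $m$ be its multiplicity, which does not depend on $x_2$. Then $k_1$ divides $m$, and on the real line

$$S_{x_2}=\big(S_{x_1}^{1/m}\big)^{mk_2/k_1}.$$

This is (2.3) with $S_*=S_{x_1}^{1/m}\circ\Lambda$. □

**Proof of (ii).** Under (2.3), $k(x)^{-1}\log S_x$ does not depend on $x$. By (6.2), neither $k(x)\sigma^2(x)$ nor $r(x)$ depends on $x$.

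Let $N_l$ be standard normal and $\xi_l$ standard exponential, all independent. Given $y_0$ with $S_*(y_0)\le1/2$, choose $c\ge0$ such that $\mathrm P(N_1-c\xi_1>0)=S_*(y_0)$. Define $\widetilde\Lambda$ by $\mathrm P(N_1-c\xi_1>\widetilde\Lambda(y))=S_*(y)$, so that $\widetilde\Lambda(y_0)=0$. Given $X=x$, with $k=k(x)$ and $\bar N$ the mean of $N_1,\dots,N_k$, the variable $\widetilde\Lambda(Y)$ is distributed as

$$\min_{l\le k}(N_l-c\xi_l)=\bar N-\max_{l\le k}(c\xi_l+\bar N-N_l).$$

The maximum is nonnegative, has $0$ in its support and is independent of $\bar N$. This is a structure with frontier $y_0$. □

### 6.4. A stability inequality

From here on, $c$ and $C$, with or without subscripts, are positive constants depending only on $B$. Vectors carry the maximum norm.

**Proposition 6.1.** *Let $S_j,\widetilde S_j\in\mathcal P(B)$, $j=0,1,2$, have parameters $(r_j,\sigma_j)$ and $(\widetilde r_j,\widetilde\sigma_j)$, with $r_1-r_2\ge1/B$. Let $R\ge C$, and let $T$ be an increasing homeomorphism of $\mathbb R$ such that*

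$$\max_j\sup_{w\in\mathbb R}|S_j(T(w))-\widetilde S_j(w)|\le\varepsilon:=\exp(-R^{600}).$$

*Then*

$$\sup_{|w|\le B}\Big|T(w)-r_0-\frac{\sigma_0}{\widetilde\sigma_0}(w-\widetilde r_0)\Big|\le CR^{-1/3}\log R.$$

The plan is to approximate $T$ by a holomorphic function of size $O(R)$ on a disc of radius $cR$. Such a function is nearly affine near the origin. To build it, we express $z$ as a meromorphic function of $S(z)=(S_1(z),S_2(z))$, and then substitute $\widetilde S(w)=(\widetilde S_1(w),\widetilde S_2(w))$.

**Step 1: behavior in a sector.** Consider a member of $\mathcal P(B)$ and put $s=(z-r)/\sigma^2$. Its density equals $\sigma^{-1}\varphi((z-r)/\sigma)$ times

$$\mathrm E\,e^{-su-u^2/2\sigma^2}=\int_0^\infty\Big(s+\frac t{\sigma^2}\Big)e^{-st-t^2/2\sigma^2}\,\mathrm P(u\le t)\,\mathrm dt=\gamma\Gamma(\alpha+1)s^{-\alpha}\big(1+O(|s|^{-1/B})\big).$$

This holds uniformly over the class as $|z|\to\infty$ with $|\arg z|\le3\pi/8$, because there $\operatorname{Re}s\ge c|s|$. Integrating along $z+[0,\infty)$ shows that the survival function equals the density times $s^{-1}(1+o(1))$.

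Hence, on the closure of $\Sigma=\{|z|>C_0,\ |\arg z|<3\pi/8\}$ with $C_0$ large, $S_j$ has no zeros and

$$\zeta_j(z):=-\log S_j(z)=\frac{(z-r_j)^2}{2\sigma_j^2}+O(\log|z|).\tag{6.3}$$

The same holds for $\widetilde S_j$. In particular, $r_1+\sigma_1\sqrt{2\zeta_1(z)}=z+O(|z|^{-1}\log|z|)$. By Rouché's theorem, for $|\zeta|>C$ and $|\arg\zeta|<2\pi/3$, the equation $\zeta_1(z)=\zeta$ has exactly one solution in $\Sigma$, namely

$$z(\zeta)=r_1+\sigma_1\sqrt{2\zeta}+O(|\zeta|^{-1/2}\log|\zeta|).$$

It is holomorphic in $\zeta$ and real for real $\zeta$. Put $\chi(\zeta)=S_2(z(\zeta))$. By (6.3),

$$-\log\chi(\zeta)=\frac{\sigma_1^2}{\sigma_2^2}\zeta+b\sqrt\zeta+O(\log|\zeta|),\qquad b=\frac{\sqrt2\,\sigma_1(r_1-r_2)}{\sigma_2^2}\ge c.\tag{6.4}$$

By Cauchy's estimate, the remainder has derivative $O(|\zeta|^{-1}\log|\zeta|)$ in the right half-plane.

Fix a large constant $L\ge2$ such that $|\chi|\le1$ on $\operatorname{Re}\zeta>L$, and $|S_1|>e^{-L}$ on $\partial\Sigma\cup(-\infty,C_0]$. Put $a=L+20$. For a large integer $N$ and $2\pi N\le\theta\le4\pi N$, (6.4) gives

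$$\log|\chi(a+i\theta)|\ge-C\sqrt N,\qquad\frac{\mathrm d}{\mathrm d\theta}\log|\chi(a+i\theta)|\le-\frac c{\sqrt N}.$$

Therefore, for $\zeta\in a+i[0,2\pi]$,

$$|\chi(\zeta+2\pi ik)-\chi(\zeta+2\pi il)|\ge e^{-C\sqrt N},\qquad N\le k<l<2N.\tag{6.5}$$

By Lagrange interpolation, every polynomial $Q$ of degree less than $N$ satisfies

$$\max_{N\le k<2N}|Q(\chi(\zeta+2\pi ik))|\ge e^{-CN^{3/2}}\|Q\|,\tag{6.6}$$

where $\|Q\|$ is the largest modulus of a coefficient. The points $z(\zeta+2\pi ik)$ involved lie in $D_{C\sqrt N}$, and $S_1=e^{-\zeta}$ at all of them.

**Step 2: an auxiliary polynomial.** Uniformly over $\mathcal P(B)$, the survival functions tend to $1$ at $-\infty$ and lie between $e^{-C(1+z^2)}$ and $\Phi((r-z)/\sigma)$ on $\mathbb R$. It follows that

$$|T(w)|\le C(1+|w|)\quad\text{on }I_R=[-B-1,\,R^{1/3}+1].\tag{6.7}$$

In the same way, $T^{-1}$ is bounded on any fixed bounded interval when $R$ is large.

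Let $N=\lfloor c_0R^2\rfloor$, with $c_0$ so small that the points at the end of Step 1 lie in $D_{R/2}$. By counting coefficients, there is a polynomial $P(s,t)$ of degree less than $N$ in each variable, with $\|P\|=1$, such that $F=P\circ S$ vanishes at $0$ to order at least $N^2-1$. Put $\widetilde F=P\circ\widetilde S$. By (6.1), $F$ and $\widetilde F$ are bounded by $e^{CR^4}$ on $D_{20R}$. Schwarz's lemma gives

$$|F(z)|\le e^{CR^4}(|z|/R)^{N^2-1},\qquad z\in D_R.\tag{6.8}$$

By Cauchy's estimate, $\|P(e^{-\zeta},\cdot)\|\ge e^{-aN}$ for some $\zeta\in a+i[0,2\pi]$. So (6.6) shows that

$$|F|\ge e^{-CR^3}\quad\text{at some point of }D_{R/2}.\tag{6.9}$$

By (F3), $|F|>t_0:=e^{-C_1R^4}$ on some circle centered at $0$ with radius in $(R/2,R)$. Let $\Omega\subset D_R$ be the component of $\{|F|<t_0\}$ containing $0$. Then $F:\Omega\to D_{t_0}$ is proper. By Jensen's formula and (6.9), its degree $m$ is at most $CR^4$.

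By (6.7), (6.8) and the hypothesis, $|\widetilde F|\le e^{CR^4}R^{-(N^2-1)}$ on $[-1,1]$. Apply the two-constants theorem between this segment and the ellipse $|w+\sqrt{w^2-1}|=R$. For $2|w|+1<R$, it gives

$$|\widetilde F(w)|\le e^{CR^4}\big((2|w|+1)/R\big)^{N^2-1}.$$

Hence, for a small enough $c_1$,

$$D_{c_1R}\subset\Omega,\qquad|F|,\,|\widetilde F|<t_0/2\quad\text{on }D_{c_1R}.\tag{6.10}$$

**Step 3: small values of $S_1$ outside the sector.** We claim that every component of $\{|S_1|<e^{-L}\}$ that meets $D_R\setminus\Sigma$ is contained in $D_{R^{60}}$.

Suppose that one is not. By the choice of $L$, it avoids $\overline\Sigma$ and the real axis. By symmetry we may assume that it lies in the upper half-plane. It then contains a simple polygonal arc $\Gamma$ crossing the annulus $R<|z|<R^{60}$. This arc divides

$$\{R<|z|<R^{60},\ \pi/5<\arg z<\pi\}$$

into two domains. One, $\mathcal A_1$, contains the segment $\arg z=3\pi/8$. The other, $\mathcal A_2$, borders the negative axis. On their boundaries, $\log|S_1|\le CR^{120}$ on the outer circle, and $\log|S_1|\le CR^2$ elsewhere. On the ray $\arg z=\pi/5$ this follows from (6.3).

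The angular widths satisfy $\theta_1(t)+\theta_2(t)\le4\pi/5$, so $\pi/\theta_1(t)+\pi/\theta_2(t)\ge5$. By (F4), for at least one $i$, the outer circle has harmonic measure at most $C(R^{11}/R^{60})^{5/2}$ throughout $\mathcal A_i\cap D_{R^{11}}$. Since $49\cdot5/2>120$, we get $\log|S_1|\le CR^2$ there. This is impossible for $i=1$, because $\log|S_1(z)|\ge c|z|^2$ when $\arg z=3\pi/8$. So it holds for $i=2$.

Join $\mathcal A_2$ to its mirror image along the negative axis, and intersect the result with $D_{R^{11}}$. The boundary of this set lies on $\Gamma$, its mirror image, and the circles $|z|=R$ and $|z|=R^{11}$. The set is contained in the annulus slit along the positive axis, so the two circles have harmonic measure $O(R^{-5/2})$ at $-R^6$. Therefore

$$\log S_1(-R^6)\le-L+O(R^{-1/2}).$$

This contradicts the uniform convergence $S_1(z)\to1$ as $z\to-\infty$, and proves the claim.

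**Step 4: a well separated point.** We claim that there is a real $z_*$ with $|z_*|\le C$ which is a simple root of $F(z)=F(z_*)$, and such that every other root $z\in\Omega$ satisfies

$$|S(z)-S(z_*)|>\delta:=\exp(-R^{500}).\tag{6.11}$$

Let $\mathcal O$ be the union of the components considered in Step 3. Each is mapped properly by $S_1$ onto $D_{e^{-L}}$. By Jensen's formula, the total degree is at most $CR^{120}$. Define, counting multiplicities,

$$Q(s,t)=\prod_{z\in\mathcal O:\ S_1(z)=s}(t-S_2(z)),$$

with $Q=1$ if $\mathcal O$ is empty. This is a monic polynomial in $t$ whose coefficients are holomorphic in $s\in D_{e^{-L}}$. For $|t|\le3$ it is bounded by $M_1=e^{CR^{240}}$. On $\operatorname{Re}\zeta>L$, put

$$f_0(\zeta)=Q(e^{-\zeta},\chi(\zeta)),\qquad f_k(\zeta)=\chi(\zeta+2\pi ik)-\chi(\zeta),\quad0<|k|\le CR^2.$$

All these functions are bounded by $M_1$. Apply (6.5) and (6.6) with $N$ replaced by $\lceil R^{121}\rceil$. Each $f_k$, including $f_0$, then has modulus at least $1/M_1$ at some point $a+i\theta$ with $1\le\theta\le CR^{121}$.

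In the half-plane with the disc $|\zeta-a|\le1/2$ removed, the boundary of this disc has harmonic measure at least $cR^{-242}$ at that point. This follows by comparison with the Green function of the half-plane with pole at $a$, which equals $\frac12\log(1+1600/\theta^2)$ there. By the two-constants theorem, $|f_k|\ge M_1e^{-CR^{482}}$ somewhere in $D(a,1)$. Now (F3), with $\rho=1$ and $\eta=R^{-3}$, gives

$$\min_k|f_k(\zeta)|\ge\exp(-R^{483})\tag{6.12}$$

for all $\zeta\in[a,a+1]$ outside a set of length $O(1/R)$.

By (6.9) and $F(0)=0$, we also have $|F'|\ge e^{-CR^3}$ somewhere in $D_{R/2}$. By (F3), $|F'|\ge e^{-R^5}$ on $D_R$ outside discs of total radius at most $1/R$. The map $z(\zeta)$ is bi-Lipschitz on $[a,a+1]$, so we can choose $\zeta_*$ satisfying (6.12) such that $z_*=z(\zeta_*)$ has $|F'(z_*)|\ge e^{-R^5}$.

Let $z\in\Omega$ satisfy $F(z)=F(z_*)$ and $|S(z)-S(z_*)|\le\delta$. If $z\notin\Sigma$, then $z\in\mathcal O$ and $Q(S(z))=0$. Cauchy's estimate then gives $|f_0(\zeta_*)|\le CM_1\delta$, contrary to (6.12).

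So $z\in\Sigma$, and $\zeta_1(z)=\zeta_*+2\pi ik+O(\delta)$ for some $|k|\le CR^2$. If $k\ne0$, then $|f_k(\zeta_*)|\le C\delta$, again contrary to (6.12). Hence $k=0$ and $|z-z_*|\le C\delta$. Since $|F'(z_*)|\ge e^{-R^5}$ and $|F''|\le e^{CR^4}$, this forces $z=z_*$. The claim follows.

**Step 5: recovering $z$ from $S(z)$.** For a nonzero $\Delta\in\mathbb C^2$, the set of $\nu\in[0,1]$ with $|\Delta_1+\nu\Delta_2|<|\Delta|/(8m)$ has length at most $1/(2m)$. So we can choose $\nu$ such that $g=S_1+\nu S_2$ satisfies $|g(z)-g(z_*)|\ge\delta/(8m)$ for all the roots in (6.11). Put $\widetilde g=\widetilde S_1+\nu\widetilde S_2$.

For $|t|<t_0$, let $z_1,\dots,z_m$ be the roots of $F=t$ in $\Omega$, with multiplicities. Put $\pi_i=\prod_{j\ne i}(s-g(z_j))$ and

$$W(t,s)=\prod_i(s-g(z_i)),\qquad V(t,s)=\sum_i\pi_i,\qquad Z(t,s)=\sum_iz_i\pi_i.$$

These functions are symmetric in the roots, and therefore holomorphic in $(t,s)$. For $|t|\le t_0/2$ and $|s|\le e^{CR^2}$, they and their first derivatives are bounded by $e^{CR^6}$. At $(t,s)=(F(z),g(z))$ with $z\in\Omega$, we have $W=0$ and $Z=zV$.

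Let $\widetilde W,\widetilde V,\widetilde Z$ be their compositions with $(\widetilde F,\widetilde g)$. Put $\rho=c_1R/20$ and $M_2=e^{R^7}$. By (6.10), the compositions are holomorphic and bounded by $M_2$ on $D_{20\rho}$. For $w\in I_R$, we have $T(w)\in D_{c_1R}$ by (6.7), and $(\widetilde F,\widetilde g)(w)$ is within $2N^3\varepsilon$ of $(F,g)(T(w))$. Hence

$$|\widetilde W(w)|+|\widetilde Z(w)-T(w)\widetilde V(w)|\le M_2\varepsilon,\qquad w\in I_R.\tag{6.13}$$

It follows that

$$|\widetilde W|\le\exp(-R^{599})\quad\text{on }D_\rho.\tag{6.14}$$

Otherwise (F3), with $\eta=1/(2\rho)$, would give $|\widetilde W|\ge M_2\exp(-CR^{599}\log R)$ somewhere in $[-1,1]$, contrary to (6.13).

The point $w_*=T^{-1}(z_*)$ is bounded. The same comparison and Step 4 give

$$|\widetilde V(w_*)|\ge(\delta/8m)^{m-1}-M_2\varepsilon\ge\exp(-CR^{504}).$$

By (F3) with $\eta=e^{-R}$,

$$|\widetilde V|\ge\exp(-R^{506})\quad\text{on }D_\rho\setminus\mathcal E,\tag{6.15}$$

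where $\mathcal E$ is a union of at most $CR^{504}$ discs with total radius at most $\rho e^{-R}$.

Put $\psi=\widetilde Z/\widetilde V$. Fix $w\in D_\rho\setminus\mathcal E$, evaluate at $(t,s)=(\widetilde F(w),\widetilde g(w))$, and number the roots so that $|\pi_1|$ is largest. Then $|V|\le m|\pi_1|$, and for $i\ge2$,

$$|\pi_1\pi_i|=|W|\prod_{j\ne1,i}|s-g(z_j)|\le M_2|W|.$$

Together with (6.14) and (6.15), this gives

$$|\psi(w)-z_1|\le\frac{2R\sum_{i\ge2}|\pi_i|}{|V|}\le\frac{2Rm^2M_2|W|}{|V|^2}\le1.$$

Thus $|\psi|\le R+1$ on $D_\rho\setminus\mathcal E$.

**Step 6: conclusion.** Choose a circle centered at $0$, with radius in $(\rho/2,\rho)$, that avoids $\overline{\mathcal E}$. Let $\psi_0$ be the Cauchy integral of $\psi$ over this circle. Then $|\psi_0|\le CR$ on $D_{\rho/4}$, so

$$|\psi_0'|\le C,\qquad|\psi_0''|\le C/R\qquad\text{on }D_{\rho/8}.$$

Outside $\overline{\mathcal E}$, the difference $\psi-\psi_0$ is a Cauchy integral over part of $\partial\mathcal E$, whose length is at most $2\pi\rho e^{-R}$. It is therefore $O(R^2e^{-R/2})$ at points of $D_{\rho/4}$ whose distance from $\mathcal E$ is at least $e^{-R/2}$.

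By (6.13) and (6.15), $|T-\psi_0|\le1/R$ on $I_R$ outside a set of length $O(R^{504}e^{-R/2})$. Since $T$ is monotone and $\psi_0$ is Lipschitz, $|T-\operatorname{Re}\psi_0|\le C/R$ on all of $[-B,R^{1/3}]$. Taylor's formula now gives an affine function $\ell$ such that

$$|T(w)-\ell(w)|\le C(1+w^2)/R\le CR^{-1/3},\qquad-B\le w\le R^{1/3}.\tag{6.16}$$

For $R^{1/3}/2\le w\le R^{1/3}$, we have $\widetilde S_0(w)\ge2\varepsilon$, so $\log S_0(T(w))=\log\widetilde S_0(w)+O(1)$. By (6.3),

$$T(w)=r_0+\frac{\sigma_0}{\widetilde\sigma_0}(w-\widetilde r_0)+O(R^{-1/3}\log R).$$

The affine function on the right thus differs from $\ell$ by $O(R^{-1/3}\log R)$ on $[R^{1/3}/2,R^{1/3}]$, and hence on $[-R^{1/3},R^{1/3}]$. Combined with (6.16), this proves the proposition. □

### 6.5. Proofs of Theorems 3.1 and 3.2

Under (A1) and (A3), the local linear weights $\omega_i$ at $x_j$ exist with probability tending to one. They reproduce linear functions, vanish outside an $O(h)$ neighborhood of $x_j$, and satisfy $\sum|\omega_i|=\mathrm O_{\mathrm p}(1)$ and $\sum\omega_i^2=\mathrm O_{\mathrm p}((nh^d)^{-1})$. By (A2), the conditional bias of $\widehat P_j$ is $\mathrm O_{\mathrm p}(h^2)$, uniformly in $y$.

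For the stochastic term, condition on the inputs, symmetrize, and order the observations by $Y_i$. Doob's inequality bounds the expected supremum over $y$ by $4(\sum\omega_i^2)^{1/2}$. Hence

$$\delta_n:=\max_j\sup_y|\widehat P_j(y)-S_{x_j}(\Lambda(y))|=\mathrm O_{\mathrm p}(n^{-2/(4+d)}).$$

The true structure is admissible in (3.1). So, with $T=\Lambda\circ\widehat\Lambda^{-1}$ and $S_j=S_{x_j}$,

$$\max_j\sup_w|S_j(T(w))-\widehat S_j(w)|\le\varepsilon_n:=2\delta_n+1/n.\tag{6.17}$$

**Proof of Theorem 3.1(i).** With probability tending to one, $\varepsilon_n\le n^{-1/(4+d)}$. Exchange $x_1$ and $x_2$ if necessary, and apply Proposition 6.1 with $R^{600}=(\log n)/(4+d)$. This gives the first assertion with $\kappa=1/2000$. Taking $w=\widehat r_0$ gives the second. □

**Proof of Theorem 3.1(ii).** We use the standard device of matching moments. Let $m=\lceil\log n\rceil$ and $\delta=m^{-5}$. Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $m$ in $L^2[\delta,1]$. Its Legendre expansion gives $|\mathcal K|\le Cm^2$ on $[0,1]^2$. Let $f_0$ be the uniform density on $[0,1]$, and put

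$$f_1(t)=1+\int_0^\delta\mathcal K(t,s)\,\mathrm ds,\qquad\delta\le t\le1.$$

The moments of $f_0$ and $f_1$ of orders $0,\dots,m$ agree. Also $|f_1-1|\le Cm^{-3}$, and $|f_1'|\le C/m$ by Markov's inequality for polynomials.

Take $Y=r(X)-\xi+v$, where $r$ is linear with $r(x_1)-r(x_2)=1$, $v$ is standard normal, $\xi$ has density $f_0$ or $f_1$, and $X,\xi,v$ are independent. For large $B$ and $n$, both structures satisfy the conditions, with $\alpha=1$. Their frontiers are $r$ and $r-\delta$.

By the Hermite expansion of the normal density, the $L^1$ distance between the two laws of one observation is at most $\sum_{k>m}(k!)^{-1/2}=o(1/n)$. The total variation distance between the two samples therefore tends to zero, and the two-point bound gives the result. □

**Proof of Theorem 3.2.** Parametrize a normal–half normal law by $r$, $\omega=(\sigma^2+\sigma_u^2)^{1/2}$ and $\lambda=\sigma_u/\sigma$. Its survival function is

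$$S(z)=\int_{(z-r)/\omega}^\infty2\varphi(s)\Phi(-\lambda s)\,\mathrm ds.$$

Apply affine changes to the true and the fitted scale so that $r_1=0$ and $\omega_1=1$ in both. Their slopes are bounded above and below. The remaining parameter vectors $\vartheta$ and $\widehat\vartheta$ lie in a compact subset of the parameter space, and $|r_1-r_2|\ge c$ for $\vartheta$. Define

$$\Psi(\vartheta)=(S_0\circ S_1^{-1},\ S_2\circ S_1^{-1})\in C[1/4,3/4]^2.$$

This map is continuously differentiable. By (6.17), $\|\Psi(\widehat\vartheta)-\Psi(\vartheta)\|\le C\varepsilon_n$ when $\varepsilon_n$ is small.

Suppose that $\Psi(\vartheta')=\Psi(\vartheta)$, where $r_1\ne r_2$ in $\vartheta$. By analyticity the equality extends to $(0,1)$. Theorem 2.1 and the normalization then give $\vartheta'=\vartheta$.

Next suppose that the derivative of $\Psi$ at such a $\vartheta$ vanishes in a direction $\dot\vartheta$. Then $\dot S_j/S_j'$ does not depend on $j$ on an interval, and hence on $\mathbb R$. Direct differentiation gives

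$$\frac{\dot S_j(z)}{S_j'(z)}=-\dot r_j-\dot\omega_j\frac{z-r_j}{\omega_j}+\frac{\dot\lambda_j\omega_j}{1+\lambda_j^2}\ \mu\Big(\lambda_j\frac{z-r_j}{\omega_j}\Big),\qquad\mu(s)=\frac{\varphi(s)}{\Phi(-s)}.$$

Since $\mu(s)\to0$ as $s\to-\infty$, the affine parts agree for all $j$. Since $\mu(s)=s+o(1)$ as $s\to+\infty$, the functions $\dot\lambda_j\lambda_j(z-r_j)/(1+\lambda_j^2)$ also agree. As $r_1\ne r_2$, every $\dot\lambda_j$ is zero. The normalization $\dot r_1=\dot\omega_1=0$ now gives $\dot\vartheta=0$.

These two facts imply

$$|\widehat\vartheta-\vartheta|\le C\|\Psi(\widehat\vartheta)-\Psi(\vartheta)\|.$$

Indeed, a sequence of pairs violating this for every $C$ would have a convergent subsequence. The two limits would coincide by the first fact, and a limit of the normalized differences would contradict the second. So $|\widehat\vartheta-\vartheta|\le C\varepsilon_n$, and

$$|S_1(T(\widehat r_0))-S_1(r_0)|\le\varepsilon_n+|\widehat S_1(\widehat r_0)-S_1(r_0)|\le C\varepsilon_n.$$

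The density $-S_1'$ is bounded below on bounded sets. Hence $|T(\widehat r_0)-r_0|\le C\varepsilon_n$ for small $\varepsilon_n$, which is the assertion. □
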